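# Stochastic Edit Similarities with Memory Cannot Be Learned Efficiently from Similarity Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic edit similarities, pair hidden Markov models and rational kernels are computed by weighted transducers. Once either string is fixed, such a similarity is a weighted automaton, and weighted automata are learnable in polynomial time from value and equivalence queries. We prove that the similarity itself is not. If the hypotheses are weighted transducers, learning a stochastic transducer with $k$ states takes time $k^{(\log k)^{\Omega(1)}}$, with no complexity assumption. If the hypotheses are arbitrary, even weak prediction in polynomial time is impossible, assuming for instance that factoring Blum integers is hard. Both results come from a small random transducer that imitates a much larger one, with a pointwise error probability below every inverse polynomial in its size. We also show that prediction becomes easy when the two strings are drawn independently.

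## 1 Introduction

An edit similarity compares two strings by summing the weights of the scripts that turn one into the other. The weights are usually those of a stochastic transducer, fitted by Expectation-Maximization (Ristad and Yianilos, 1998). Bellet (2012) reviews eleven methods for learning edit metrics and finds that none is guaranteed to reach a global optimum or to generalize. His method GESL obtains both guarantees by fixing one script per pair in advance. This leaves open whether the full model, with hidden states and a sum over all scripts, can be learned with guarantees.

From random examples alone, the problem is already hard for automata that read a single string (Kearns and Valiant, 1994). For those automata, queries remove the difficulty (Beimel et al., 2000). The corresponding query in metric learning asks for the similarity of two chosen strings. One might expect it to suffice, since every row and every column of the similarity is a small weighted automaton. To our knowledge, this question has remained open.

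We answer it negatively. Our contributions are the following.

1. **An unconditional lower bound** (Theorem 2). A learner whose hypotheses are weighted transducers needs superpolynomially many queries or superpolynomially large hypotheses.
2. **A lower bound for every representation** (Theorem 3). Under a standard cryptographic assumption, no efficient learner predicts which of two strings is more similar to a third noticeably better than chance.
3. **A guarantee for independent pairs** (Theorem 4). If the two strings are independent, their similarity can be predicted exactly, with high probability, in polynomial time.

**Outline.** Sections 2 and 3 give the definitions and earlier work. Section 4 contains the construction and Section 5 draws its consequences. Two lemmas are proved in Appendix A.

**Notation.** The alphabet is $\Sigma$, which is $\{0,1\}$ in the lower bounds. The empty string is $\varepsilon$. Logarithms are in base 2 unless indicated.

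## 2 Preliminaries

### 2.1 Transducers

**Definition 1 (Weighted transducer).** A weighted transducer has finitely many states, each with an initial and a final weight. Its transitions are weighted and labeled $(a,b)$, $(a,\varepsilon)$ or $(\varepsilon,b)$, for $a,b\in\Sigma$. Its score $f(x,y)$ is the sum, over all paths spelling $(x,y)$, of the product of the weights. It is *stochastic* if all weights are nonnegative, the initial weights sum to 1, and at each state the outgoing and final weights sum to 1.

A weighted automaton with $d$ states computes $g(a_1\cdots a_n)=\alpha A_{a_1}\cdots A_{a_n}\beta$, with $d\times d$ matrices $A_a$. Hence $g(uv)=\alpha_u\beta_v$ for a forward vector $\alpha_u$ and a backward vector $\beta_v$ of dimension $d$. In particular, every matrix $(g(uv))_{u,v}$ has rank at most $d$.

**Fact 1.** If $f$ has $k$ states and $w_1,\dots,w_m:\Sigma\to\mathbb R$, then
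$$x\mapsto\sum_{y\in\Sigma^m}f(x,y)\prod_{j}w_j(y_j)$$
is computed by an automaton with $k(m+1)$ states. This includes $x\mapsto f(x,y)$ for a fixed $y$ of length $m$. The same holds with the strings exchanged.

To see this, record in the state how many letters of $y$ have been produced. The insertions become acyclic empty transitions, which can be eliminated.

### 2.2 Learning with Queries

**Definition 2 (Queries).** A *score query* $(x,y)$ returns $f(x,y)$ exactly. An *equivalence query* $h$ either confirms that $h=f$ or returns a pair on which they differ, together with its score.

**Definition 3 (Weak predictor).** The label of a triplet $(x,y,y')$ is the sign of $f(x,y)-f(x,y')$. A predictor is given $k$, score queries, and labeled triplets from a distribution $D$. It must then label a fresh triplet from $D$ without further queries.

It is a *weak predictor* if, for some constant $c$ and all large $k$, it runs in time $k^c$ and succeeds with probability at least $1/2+k^{-c}$. This must hold for every stochastic $f$ with at most $k$ states and weights of $O(\log k)$ bits, and for every $D$ on triplets of strings of length at most $k$ with nonzero label.

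## 3 A Review of Query Learning for Automata and Transducers

**Weighted automata.** Bergadano and Varricchio (1996) and Beimel et al. (2000) extended the algorithm of Angluin (1987) to automata weighted over a field. Later work covers principal ideal domains (van Heerdt et al., 2020) and number rings (Aristote et al., 2025). All these automata read one string.

**Restricted alignments.** Yokomori (1996) learns deterministic two-tape automata, in which a pair has a single computation. Balle et al. (2011) give a spectral method for aligned pairs. Bailly et al. (2013) treat unaligned pairs through a convex relaxation of rank minimization.

**Translation queries.** Vilar (1996), Oncina (2008), and Beros and de la Higuera (2014) use queries that return the output associated with an input. For a general transducer, this output describes exponentially many scores at once. Our lower bounds do not apply to that oracle.

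**Lower bounds.** We use three known ideas. Repeating an input lets a one-way machine simulate a stronger one (Pitt and Warmuth, 1990). Queries are useless if the target rejects the inputs that the learner can forge (Angluin and Kharitonov, 1995). Query lower bounds follow from the absence of small certificates (Hellerstein et al., 1996).

The obstacle to combining these ideas is that a small weighted transducer cannot check that the repeated copies agree. We replace the exact check with a random one, in the spirit of probabilistic polynomials and probabilistic rank (Razborov, 1987; Alman and Williams, 2017). The two-tape construction of this check is our main technical contribution.

## 4 A Small Transducer that Imitates a Large One

### 4.1 The Code

Fix an integer $r\ge2$ and put
$$T=r^3,\qquad F=r^4,\qquad R=F+4.$$
Choose an integer $M\ge R$ and let $L=MR^T$. Choose a multiple $\ell$ of $r$ such that
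$$2^\ell\ge(2L)^{2r^2}.\tag{1}$$
Finally, let $N=2^{T\ell}$, $C=2^{r^2\ell}$ and $n=L\ell$.

A *symbol* is a block of $\ell$ bits. We view $x,y\in\{0,1\}^n$ as two tapes, each holding symbols at positions $1,\dots,L$. The *level* of a position $p$ is the largest $t\le T-1$ such that $R^t$ divides $p$. The levels are thus spaced like the marks of a ruler.

A *message* $\mu=(\mu_0,\dots,\mu_{T-1})$ consists of $T$ symbols, so there are $N$ messages. The string $\mathrm{enc}(\mu)$ carries $\mu_t$ at every position of level $t$. Let $V(x,y)=1$ if $x=y=\mathrm{enc}(\mu)$ for some $\mu$, and $V(x,y)=0$ otherwise.

We use the following terms.

- For a set $Z$ of positions on one or both tapes, $\mathrm{Eq}(Z)$ is 1 if they all carry the same symbol, and 0 otherwise.
- A *link* $e$ is a pair of consecutive positions of the same level on one tape. It is *broken* if its symbols differ. We write $\chi_e=1-\mathrm{Eq}(e)$.
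- A *point* is a half-integer location on a tape. A link *covers* the points between its ends.
- A *tie* $(p,q)$ is the indicator that position $p$ of $x$ and position $q$ of $y$ carry the same symbol.

### 4.2 Checking Pairs with Few Broken Links

**Lemma 1.** There are at most $(2L)^{2r^4}$ products, each with a sign $\pm1$, whose sum equals $V$ on every pair with at most $F$ broken links. The factors of each product are:

- **(a)** ties, which can be listed so that both coordinates strictly increase;
- **(b)** indicators $\chi_e$ such that, for any choice of one point on each tape, at most $3r^2+2$ of their links cover a chosen point;
- **(c)** at most $5r^2$ factors $\mathrm{Eq}(Z)$.

*Proof.* See Appendix A.1. ∎

Each product can therefore be evaluated while remembering $O(r^2)$ symbols, although a message has $r^3$.

The idea is to expand $V$ by inclusion–exclusion, one level at a time. The links appearing in a term may pile up over one point. When this happens, we reroute the equalities of the remaining levels through the other tape, and use a cancellation to sever them all at one place there. The ruler spacing makes this possible, because one link contains a long run of links of every lower level.

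### 4.3 From Products to a Stochastic Transducer

For $\varphi:\{0,1\}^{T\ell}\to\{\pm1\}$, strings $x,y\in\{0,1\}^n$ and a bit $\sigma$, define
$$
p_\varphi(x,y\sigma)=
\begin{cases}
2^{-2n-1}\bigl(1+(-1)^\sigma\varphi(\mu)/C\bigr)&\text{if }x=y=\mathrm{enc}(\mu),\\
2^{-2n-1}&\text{otherwise.}
\end{cases}
$$
Set $p_\varphi=0$ on pairs of other lengths.

An *oblivious branching program* of length and width $M$ has $M$ memory states. It updates its state $M$ times, each time from one input bit specified in advance.

**Theorem 1.** Suppose $\varphi$ has an oblivious branching program of length and width at most $M$. There is a random stochastic transducer $p$, with at most $N^{13/r}$ states, such that for every pair $(u,v)$,
$$\Pr[p(u,v)\ne p_\varphi(u,v)]\le1/N.$$
On the pairs $(\mathrm{enc}(\mu),\mathrm{enc}(\mu)\sigma)$ the two always agree. All weights lie in $\{0,1/C,1/2,1\}$.

*Proof.* For each link, draw an independent uniformly random function from symbols to $\{0,1\}^{\ell/r}$, which we call its fingerprint. Let $H(x,y)$ indicate that the two ends of every link have the same fingerprint.

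Divide $y$ into $M$ stretches of $R^T$ positions. Each stretch contains every level. Execute the $j$-th instruction of the program on a position of the required level in the $j$-th stretch. The result $\tilde\varphi(y)\in\{\pm1\}$ satisfies $\tilde\varphi(\mathrm{enc}(\mu))=\varphi(\mu)$.

Let $P_1,\dots,P_C$ be the signed products of Lemma 1, padded with zeros. By (1), there are at most $C$ of them before padding. Put
$$v_i=P_iH\tilde\varphi\in\{-1,0,1\},\qquad f=\sum_{i=1}^C v_i.$$
There are three cases.

- If $x=y=\mathrm{enc}(\mu)$, then $f(x,y)=\varphi(\mu)$.
- If $V(x,y)=0$ and at most $F$ links are broken, then $f(x,y)=0$.
- If more than $F$ links are broken, then $H(x,y)=0$ except with probability at most $2^{-F\ell/r}=1/N$.

Each $v_i$ is computed by a deterministic machine that reads the bits of $x$ and $y$ in a fixed interleaving. For each tie $(p,q)$ in increasing order, it reads $x$ through position $p$, reads $y$ through position $q$, and compares the last two symbols. It then finishes both tapes. It stores:

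- the current symbol of each tape;
- the left symbol of each link from (b) of which exactly one end has been read;
- the first symbol seen in each set from (c);
- the left fingerprint of each link of which exactly one end has been read, at most $2T$ in all;
- the state of the program, a bit recording whether some factor is zero, and the step number.

This is at most $8r^2+4$ symbols and $2r^2\ell$ fingerprint bits. Allowing one extra step, the number of states is at most
$$2(2n+2)\,M\,2^{(10r^2+4)\ell}\le2^{(10r^2+7)\ell}\le2^{12r^2\ell}.$$

The transducer chooses $i$ uniformly and runs the $i$-th machine. Whenever the machine would read a bit, the transducer emits a fair random bit on that tape and passes it to the machine. Finally it appends $\sigma$ to $y$ with probability $(1+(-1)^\sigma v_i)/2$ and stops. Thus
$$p(x,y\sigma)=2^{-2n-1}\bigl(1+(-1)^\sigma f(x,y)/C\bigr).$$
It has at most $C\,2^{12r^2\ell}=N^{13/r}$ states, and the three cases give the agreement with $p_\varphi$. ∎

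## 5 Theoretical Analysis

### 5.1 Lower Bound for Transducer Hypotheses

Write $p_1$ for $p_\varphi$ with $\varphi\equiv1$. We first show that this function has no small exact representation.

**Lemma 2.** A weighted transducer that agrees with $p_1$ on $\{0,1\}^n\times\{0,1\}^{n+1}$ has at least $N^{3/4}$ states.

*Proof.* Let $h$ be such a transducer, with $k'$ states. By Fact 1,
$$g(x)=\sum_{y\in\{0,1\}^n}\bigl(h(x,y0)-h(x,y1)\bigr)$$
has an automaton with $k'(n+2)$ states. On $\{0,1\}^n$, it is a nonzero multiple of the indicator of the strings $\mathrm{enc}(\mu)$.

Split $\mathrm{enc}(\mu)=u_\mu v_\mu$ after $R^T$ symbols. Both parts contain every level, so $g(u_\mu v_\nu)\ne0$ exactly when $\mu=\nu$. This matrix has rank $N$, whence $k'(n+2)\ge N$. Finally, $n+2\le2^{2\ell}\le N^{1/4}$. ∎

**Theorem 2 (Unconditional lower bound).** For large $k$, let $\tau=k^{(\log k)^{1/8}}$. There are a distribution over stochastic transducers with at most $k$ states and a truthful teacher with the following property.

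Consider any randomized learner, of unlimited computing power, that makes at most $\tau$ score and equivalence queries. Suppose that its hypotheses, including its output, are weighted transducers with at most $\tau$ states. Then, with probability $1-o(1)$, it receives only counterexample strings of length at most $k$ and its output is incorrect.

*Proof.* Take $r=\lfloor(\log k)^{2/15}\rfloor$ and $M=R$. Let $\ell$ be the largest multiple of $r$ with $13r^2\ell\le\log k$. Then $\ell=\Theta(r^{11/2})$, while $2r^2\log(2L)=O(r^5\log r)$, so (1) holds for large $k$. Moreover, $13r^2\ell\ge\frac12\log k$, which gives $N\ge k^{r/26}\ge\tau^2$.

Draw the target $p$ from Theorem 1 with $\varphi\equiv1$. By Lemma 2, each hypothesis $h$ differs from $p_1$ on a pair of lengths $(n,n+1)$. Let $z(h)$ be the first such pair, and note that $n+1\le k$. The teacher returns $z(h)$ whenever it is a counterexample for $p$, and otherwise gives any correct answer.

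Fix the learner's random bits. Consider the run in which all scores are taken from $p_1$ and each equivalence query $h$ is answered by $z(h)$. Collect the queried pairs, the counterexamples, and the pair $z(h)$ for the output $h$. There are at most $\tau+1$ of these, and they do not depend on $p$.

With probability at least $1-(\tau+1)/N$, the target agrees with $p_1$ on all of them. The real run then coincides with this run, and its output is wrong at $z(h)$. ∎

### 5.2 Lower Bound for Arbitrary Hypotheses

With arbitrary hypotheses and unlimited time, the halving algorithm identifies our targets after polynomially many queries. We therefore turn to a computational assumption.

**Assumption 1.** There is a pseudorandom function family $\varphi_K:\{0,1\}^\kappa\to\{\pm1\}$ whose members have oblivious branching programs of length and width at most $\kappa^d$, for a constant integer $d$. Pseudorandom means that no probabilistic polynomial-time algorithm with oracle access distinguishes a random member from a uniformly random function with nonnegligible advantage.

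Naor and Reingold (2004) construct pseudorandom functions in $\mathrm{TC}^0\subseteq\mathrm{NC}^1$, both from the hardness of factoring Blum integers and from the decisional Diffie–Hellman assumption. Functions in $\mathrm{NC}^1$ have oblivious branching programs of constant width and polynomial length (Barrington, 1989). Either hypothesis thus implies Assumption 1.

**Theorem 3.** Under Assumption 1, there is no weak predictor for stochastic transducers. Consequently, they cannot be learned in polynomial time from score and equivalence queries with any class of efficiently evaluable hypotheses.

*Proof.* Suppose a weak predictor exists, with integer constant $c\ge1$. Take $r=39c$, $M=\max(\kappa^d,R)$, and the least admissible $\ell$. Then $\ell=O(\log\kappa)$, so $T\ell\le\kappa$ for large $\kappa$. Put $k=N^{13/r}$. This is polynomial in $\kappa$, and $N=k^{3c}$.

Given an oracle on $\{0,1\}^\kappa$, let $\varphi(\mu)$ be its value on $\mu$ padded with zeros. Let $D$ be the law of
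$$\bigl(\mathrm{enc}(\mu),\ \mathrm{enc}(\mu)0,\ \mathrm{enc}(\mu)1\bigr)$$
for uniform $\mu$. Under $p_\varphi$, this triplet has label $\varphi(\mu)$. Run the predictor against $p_\varphi$ and $D$, and accept if it labels the fresh triplet correctly. Each query or example needs at most one oracle call.

Suppose the oracle is $\varphi_K$. Draw $p$ from Theorem 1, independently of the run. It gives the same labels as $p_\varphi$, and it agrees with all the score answers except with probability at most $k^c/N=k^{-2c}$. The predictor's guarantee applies to $p$. We therefore accept with probability at least $1/2+k^{-c}-k^{-2c}$.

Suppose the oracle is uniformly random. The fresh message was submitted to it earlier with probability at most $k^{-2c}$. Otherwise its label is independent of the prediction. We therefore accept with probability at most $1/2+k^{-2c}$.

The advantage $k^{-c}-2k^{-2c}$ is inverse polynomial in $\kappa$, contradicting Assumption 1.

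For the second statement, replace each equivalence query by a test on random triplets, whose two scores are obtained by queries (Angluin, 1987). This turns a polynomial-time exact learner into a predictor with success probability at least $3/4$. ∎

### 5.3 A Guarantee for Independent Pairs

The hard distribution pairs each string with related strings, as a corpus of misspellings and their corrections does. Bellet (2012) defines the true risk of a similarity on two independent examples. In that setting the obstacle disappears.

The *table* of a sample is the set of strings $uv$ and $uav$, where $a\in\Sigma$, $u$ is a prefix of a sample string and $v$ is a suffix of a sample string.

**Lemma 3.** Let $g$ have an automaton with $d$ states, and let $x_1,\dots,x_m,x$ be i.i.d. strings. Given $x$ and the values of $g$ on the table of $x_1,\dots,x_m$, one can compute in polynomial time a guess that equals $g(x)$ with probability at least $1-2d/(m+1)$.

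*Proof.* See Appendix A.2. ∎

**Theorem 4.** Let $f$ be a transducer with $k$ states and rational weights. Let $D_1,D_2$ be distributions on strings of length at most $n$. From unlabeled samples and nonadaptive score queries, one can build a predictor that outputs $f(x,y)$ on a fresh pair from $D_1\times D_2$ with overall probability at least $1-\epsilon$. The time is polynomial in $k$, $n$, $|\Sigma|$, $1/\epsilon$ and the bit length of the weights.

*Proof.* Draw $\lceil4k(n+1)/\epsilon\rceil$ strings from $D_1$, and let $X$ be their table. Draw $\lceil8k(n+1)|X|/\epsilon\rceil$ strings from $D_2$, and let $Y$ be their table. Query all of $X\times Y$.

Given $(x,y)$, first apply Lemma 3 to $f(x',\cdot)$ for each $x'\in X$. By Fact 1, these automata have at most $2k(n+1)$ states. All the guesses for $f(x',y)$ are thus correct except with probability $\epsilon/2$.

Then apply Lemma 3 to $f(\cdot,y)$, using these guesses as its table. Conditionally on $y$, the string $x$ still has law $D_1$. With the true table, this step therefore fails with probability at most $\epsilon/2$. A union bound completes the proof. ∎

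### 5.4 Discussion

**The role of the second tape.** If a function of one string needs more than $d$ states, a nonsingular Hankel submatrix proves it with $(d+1)^2$ values (Fliess, 1974). Query algorithms make progress by finding such submatrices. Transducers have no comparable witness. The function $p_1$ needs $N^{3/4}$ states, yet by Theorem 1 and a union bound, any $N-1$ of its values are matched by a transducer with $N^{13/r}$ states.

**Scope.** The bound of Theorem 2 is asymptotic and quasi-polynomial. The hard targets have many states, so the results do not concern memoryless edit models. They are also close to uniform in total variation. What is hard is to identify the similarity, or to rank related strings correctly, which differs from approximating the distribution that the transducer generates.

## 6 Conclusion & Perspectives

Polynomial-time query learning does not extend from weighted automata to weighted transducers. This holds even for stochastic transducers over a binary alphabet with exact scores. A general and efficient guarantee for edit similarity learning must therefore restrict the model, as GESL does, restrict the distribution of pairs, as Theorem 4 does, or use richer queries.

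Two questions remain. The first is whether score and equivalence queries suffice in quasi-polynomial time. Our strings have length exponential in the number of levels, so this construction cannot rule that out. The second is whether unambiguous transducers remain hard, since our targets rely on summing many paths.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Write $\equiv$ for equality on all pairs with at most $F$ broken links. This relation is preserved by sums and products. We use three properties of the levels.

- **(R1)** Distinct positions of level at least $t$ are at least $R^t$ apart.
- **(R2)** An open interval of length $R^{t+1}$ inside a tape contains at least $F+2$ positions of level $t$. Indeed, it contains $R-1$ consecutive multiples of $R^t$, at most one of which has a higher level.
- **(R3)** A link of level $t$ has length between $R^t$ and $2R^t$. Each point is covered by at most one link of each level.

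We rewrite $V$ as a sum of signed products, treating each summand as a separate branch. A branch carries a list of *boxes* $I\times J$. Their sides divide the first and second tape, in the same order, into consecutive intervals whose endpoints are points. The factors of a branch have five kinds:

- ties;
- *marks* $\chi_e$;
- *side marks* $\chi_e$;
- *retired* factors $\mathrm{Eq}(Z)$;
- *active* factors $\mathrm{Eq}(Z)$.

Only active factors are rewritten. To retire one is to leave it unchanged from then on. Each active factor belongs to a box and a level $t$, with at most one factor per box and level. It satisfies two invariants.

- **(I1)** Both sides of the box have length at least $R^{t+2}$.
- **(I2)** On each tape, $Z$ is a run of consecutive level-$t$ positions within the side. It includes all those at distance at least $R^{t+1}$ from both ends of the side.

Initially there is one box, with both sides equal to $(\frac12,L+\frac12)$. For each level there is one active factor, comprising all positions of that level. The product is $V$, and the invariants hold because $L\ge R^{T+1}$. All unspecified choices below are made by a fixed rule.

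**Cutting a box.** Let $I\times J$ have an active factor, and let a point $\zeta$ split $I$ into $I_1$ on the left and $I_2$ on the right. We split the box at $\zeta$. Assume $|I_1|\le|I_2|$. The other case is the mirror image, and a cut on the second tape is obtained by exchanging the tapes.

Write $J=(b,b')$, and define the integer $s\ge0$ by
$$R^s\le\min(|I_1|,|J|/3)<R^{s+1}.$$
First retire the following active levels of the box:

- the highest one;
- levels $s-1$ and $s$;
- any level above $s$ with a position in $I_1$ on the first tape, or in $(b,b+2R^s)$ on the second.

This retires at most five factors. Indeed, if a level above $s$ is active, then (I1) gives $|J|/3\ge R^{s+1}$, and hence $|I_1|<R^{s+1}$. By (R1), each of the two intervals then contains at most one position of level above $s$.

Next, process the remaining active levels $t\le s-2$ in decreasing order. Start with the *window* $(b+R^s,b+2R^s)$ on the second tape. It is at distance at least $R^s$ from both ends of $J$.

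At level $t$, the window has length at least $R^{t+1}$. By (R2), a subinterval of length $R^{t+1}$ contains consecutive level-$t$ positions $q_0<\dots<q_{F+1}$. By (I2), they belong to the set $Z$ of this level. Let $e_i$ be the link from $q_{i-1}$ to $q_i$, and let $\delta_i=1-\chi_{e_i}$. Define two kinds of subsets of $Z$:

- $Z^-$ consists of its positions in $I_1$ and its second-tape positions up to $q_0$;
- $Z_i^+$ consists of its positions in $I_2$ and its second-tape positions from $q_i$ on.

By transitivity of equality,
$$\mathrm{Eq}(Z)=\mathrm{Eq}(Z^-)\,\delta_1\cdots\delta_{F+1}\,\mathrm{Eq}(Z^+_{F+1}).$$
Telescoping gives
$$\prod_{i=1}^{F+1}\delta_i=\prod_{i=1}^{F+1}(\delta_i-1)+\sum_{i=1}^{F+1}\ \prod_{j<i}(\delta_j-1)\prod_{j>i}\delta_j.$$
The first product on the right vanishes unless $F+1$ links are broken. Therefore
$$\mathrm{Eq}(Z)\equiv\sum_{i=1}^{F+1}(-1)^{i-1}\chi_{e_1}\cdots\chi_{e_{i-1}}\,\mathrm{Eq}(Z^-)\,\mathrm{Eq}(Z_i^+).\tag{2}$$
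Branch on $i$. The factors $\chi_{e_1},\dots,\chi_{e_{i-1}}$ are side marks. The next window is $(q_{i-1},q_i)$. Its length is at least $R^t$, which suffices for every lower level.

After the last level, choose a point $\eta$ in the final window. If no level was processed, take $\eta=b+R^s$. This splits $J$ into $J_1,J_2$, and we replace the box by $I_1\times J_1$ and $I_2\times J_2$. The factors $\mathrm{Eq}(Z^-)$ are active in the first box. The factors $\mathrm{Eq}(Z_i^+)$ and the unretired levels above $s$ are active in the second.

We check the invariants. All four sides have length at least $R^s$, which gives (I1) for $t\le s-2$. The second box keeps at least a third of each side, and the highest level was retired, which gives (I1) for $t>s$. For (I2), each active set lies within its new box. The only positions removed are $q_1,\dots,q_{i-1}$, and these are at distance less than $R^{t+1}$ from $\eta$.

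The side marks of one cut cover disjoint intervals, since those of each level lie outside all later windows.

**The rewriting procedure.** For $t=0,\dots,T-1$, perform two steps.

*Step 1.* In each box $(a,a')\times(b,b')$ where level $t$ is active, choose level-$t$ positions
$$p\in(a+R^{t+1},a+2R^{t+1}),\qquad q\in(b+R^{t+1},b+2R^{t+1}).$$
They exist by (R2), and belong to $Z$ by (I1) and (I2). Thus $\mathrm{Eq}(Z)$ is the tie $(p,q)$ multiplied by $\prod_e(1-\chi_e)$, where $e$ ranges over the links inside $Z$. Expand this product and branch on its terms. The resulting factors $\chi_e$ are marks, initially *unspent*. Discard every branch with more than $F$ marks in total, since it is $\equiv0$.

*Step 2.* While some point $\zeta$ is covered by $r^2$ unspent marks, declare these marks spent. If $\zeta$ is interior to a side of a box that has an active factor, cut that box at $\zeta$. In either case, no mark created later covers $\zeta$.

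At the end no active factor remains, and the sum of the branches is $\equiv V$. It remains to verify the three properties and count the branches.

**Property (c).** Each cut spends $r^2$ marks, so a branch has at most $F/r^2=r^2$ cuts. It therefore has at most $5r^2$ retired factors.

**Property (b).** The side marks of one cut lie on one tape and cover disjoint intervals. Over all cuts, they contribute at most $r^2$ links covering a chosen point. It suffices to show that each point $\xi$ is covered by at most $r^2+1$ marks.

After Step 2, fewer than $r^2$ unspent marks cover any point. By (R3), Step 1 adds at most one. So at all times at most $r^2$ unspent marks cover $\xi$. If no mark covering $\xi$ is ever spent, we are done.

Otherwise, consider the first time one is spent, say in round $t$ at the point $\zeta$. Just before, all marks of level at most $t$ covering $\xi$ have been created and are unspent. There are thus at most $r^2$ of them. One covers both $\xi$ and $\zeta$, so $|\xi-\zeta|<2R^t$.

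A later mark covering $\xi$ does not cover $\zeta$. It therefore has an end between $\xi$ and $\zeta$, of level above $t$. By (R1), there is at most one such position. It determines the level of the mark, and by (R3) only one link of that level covers $\xi$. This proves (b).

**Property (a).** We maintain the following statement at the start of round $t$. For every box $(a,a')\times(b,b')$, every existing tie $(p,q)$ satisfies one of
$$p<a+R^{t+1}\ \text{ and }\ q<b+R^{t+1},\qquad\qquad p>a'\ \text{ and }\ q>b'.$$
A tie created in this box during round $t$ is then larger in both coordinates than an existing tie, or smaller in both. Ties created in different boxes are ordered as their boxes are.

For round $t+1$, a new tie satisfies the first alternative in its own box, because $2R^{t+1}\le R^{t+2}$. It also satisfies the first alternative in later boxes, and the second in earlier boxes. Both alternatives persist when $t$ increases or a box is replaced by a smaller one. This proves (a).

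**Number of products.** A branch is determined by its set of marks and by the indices chosen in (2). There are fewer than $2L$ links, so there are at most $(2L)^F$ sets of at most $F$ marks. There are at most $(F+1)^{Tr^2}\le L^{r^2}$ choices of indices. The total is at most $(2L)^{2r^4}$. ∎

### A.2 Proof of Lemma 3

Let $U$ and $W$ be the sets of prefixes and suffixes of the sample, and write $x=a_1\cdots a_n$. Let $c_0\in\mathbb R^U$ be the indicator of $\varepsilon$. Solve the following linear system for $c_1,\dots,c_n\in\mathbb R^U$:
$$\sum_{u\in U}c_i(u)\,g(uv)=\sum_{u\in U}c_{i-1}(u)\,g(ua_iv)\qquad(1\le i\le n,\ v\in W).$$
If there is a solution, guess $\sum_u c_n(u)g(u)$. Otherwise guess 0.

Put $\gamma_i=\sum_u c_i(u)\alpha_u$. The equations say that $(\gamma_i-\gamma_{i-1}A_{a_i})\beta_v=0$ for all $v\in W$.

Suppose the forward vectors of all prefixes of $x$ lie in the span of the $\alpha_u$, $u\in U$. Then a solution exists, with $\gamma_i=\alpha_{a_1\cdots a_i}$. Suppose also that the backward vectors of all suffixes of $x$ lie in the span of the $\beta_v$, $v\in W$. Then, for every solution, $\gamma_i\beta_{a_{i+1}\cdots a_n}$ does not depend on $i$. It equals $g(x)$ at $i=0$ and the guess at $i=n$.

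Among $m+1$ strings, some $d$ or fewer already generate the span of all their forward vectors. Hence at most $d$ strings contribute a vector outside the span of the others. The same holds for backward vectors. By exchangeability, $x$ violates one of the two suppositions with probability at most $2d/(m+1)$. ∎
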